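# A Sharp Bandwidth Condition for Re-weighted Nadaraya-Watson Estimation of Conditional Density with Unbounded Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xiong (2017) proved asymptotic normality of the re-weighted Nadaraya-Watson conditional density estimator for bounded kernels, without the bandwidth condition $nh^{1+r}=O(1)$ of Liang (2012). This paper determines how far that improvement extends among symmetric, square integrable kernels $K$ on $[-1,1]$. Their limit theorem remains true, under the same mixing assumptions, if $nh\cdot\mathrm{Leb}\{u:|u|K(u)>\varepsilon/h\}\to0$ for every $\varepsilon>0$. In a range of bandwidths containing the usual optimal ones, this condition is also necessary for the theorem to hold in all models. It follows that every upper bandwidth condition can be dropped if and only if $uK(u)$ is essentially bounded. For independent data and a design density with nonzero slope, we also give a non-normal limit at the threshold, kernels for which the estimator tends to zero at the usual optimal bandwidths, and a left-truncated model in which bounded kernels lose the usual rate.

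**Keywords** re-weighted Nadaraya-Watson estimation; conditional density; bandwidth condition; empirical likelihood; lower bound

**2000 Mathematics Subject Classification** 62G07; 62G20; 62E20

## 1 Introduction

The re-weighted Nadaraya-Watson (RNW) estimator multiplies the Nadaraya-Watson (NW) weights by empirical likelihood probabilities, chosen so that linear functions are reproduced. It is therefore nonnegative and, under standard conditions, has the bias of the local linear estimator. Hall, Wolff and Yao (1999) introduced it for conditional distribution functions. Cai (2001) treated regression, De Gooijer and Zerom (2003) conditional densities, and Liang (2012) regression with left-truncated data.

The probabilities have the form $n^{-1}(1+\eta v_i)^{-1}$, where $v_i=u_iK(u_i)$ and $u_i=(X_i-x)/h$. Their analysis rests on the relation
$$\max_{1\le i\le n}|\eta v_i|=o_p(1).\tag{1.1}$$
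As reported in Remark 4.1 of Wang and Xiong (2017), Liang (2012) derived this relation under a bandwidth condition
$$nh^{1+r}=O(1).\tag{1.2}$$
Wang and Xiong (2017) used the boundedness of the $v_i$ to prove asymptotic normality of the conditional density estimator without (1.2).

For the NW estimator, however, a compactly supported kernel only needs to be square integrable. Unbounded kernels of this kind are used to construct rate optimal interpolating estimators (see Belkin, Rakhlin and Tsybakov (2019)). Unbounded $v_i$ also arise from bounded kernels when the observations carry inverse probability weights. Is a condition such as (1.2) only a feature of one proof, or does the estimator need it once the $v_i$ are unbounded?

This paper shows that the estimator needs it, and makes two contributions. First, for symmetric square integrable kernels on $[-1,1]$, we give a condition on $K$ and $h$ that is sufficient for the theorem of Wang and Xiong (2017). In the bandwidth range (3.3) below, it is also necessary for the theorem to hold in all models. In that range, (1.2) is exactly the condition required by the class of kernels with $uK(u)\in L^r$, $r>2$.

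Second, we describe what happens beyond the threshold, in examples with independent data. A nonzero slope of the design density calls for a multiplier $\eta$ of order $h$, but the requirement $1+\eta v_i>0$ may forbid this. A small group of observations then has to restore the moment constraint. As a result the estimator can lose a power of $n$ for all bandwidths, and it can be inconsistent at the usual optimal ones.

The closest earlier work concerns empirical likelihood under a fixed false constraint. Schennach (2007) showed that unbounded moment functions then destroy root-$n$ consistency. Ghosh and Chaudhuri (2019) found the location and size of the exceptional weight. The concentration of weight on extreme observations is thus a known phenomenon. Here the constraint is asymptotically true, and the questions are when concentration begins and whether it reaches the estimator. We know of no earlier answer to these questions for RNW estimation.

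Section 2 defines the estimator, Section 3 states the results, and Section 4 proves them. The two results quoted in the proofs are recorded in Section 5.

## 2 Model and RNW Estimator

### 2.1 Model

Let $\{(X_i,Y_i),i\ge1\}$ be a strictly stationary process in $\mathbb R\times\mathbb R$ with strong mixing coefficients $\alpha(j)$. Write $g$ for the density of $X_1$ and $f(\cdot|\cdot)$ for the conditional density of $Y_1$ given $X_1$. The target is $f(y|x)$ at a fixed point with $g(x)>0$.

### 2.2 RNW estimator

Let $K$ and $\Lambda$ be kernels. Throughout, the bandwidths $h=h_n$ and $b=b_n$ satisfy $h\to0$, $b\to0$ and $nhb\to\infty$. Put
$$u_i=\frac{X_i-x}{h},\qquad K_i=K(u_i),\qquad v_i=u_iK_i,\qquad Z_i=\frac1b\Lambda\Big(\frac{Y_i-y}{b}\Big).$$
Let the probability vector $(p_1,\dots,p_n)$ maximize $\sum\log p_i$ subject to $\sum p_iv_i=0$, and set $q_i=np_i$. The two estimators are
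$$\widehat f_{NW}(y|x)=\frac{\sum K_iZ_i}{\sum K_i},\qquad \widehat f_{RNW}(y|x)=\sum w_iZ_i,\qquad w_i=\frac{q_iK_i}{\sum q_jK_j}.\tag{2.1}$$
If the $v_i$ take both signs, the Lagrange equations give
$$q_i=\frac1{1+\eta v_i}>0,\qquad \sum q_iv_i=0.\tag{2.2}$$
Otherwise we define the RNW estimator to be zero. This event has probability tending to zero in all our settings. Since $q_i=1-\eta v_iq_i$, equation (2.2) implies
$$\sum v_i=\eta\sum q_iv_i^2.\tag{2.3}$$

## 3 Assumptions and the Main Results

The letters $c$ and $C$ stand for positive constants that may vary. The sets $U(x)$ and $U(y)$ are compact intervals centered at $x$ and $y$. We use the following conditions.

**(A1)** $K$ and $\Lambda$ are symmetric probability densities vanishing outside $[-1,1]$, $\int K^2<\infty$, and $\Lambda$ is bounded.

**(A2)** (i) $g$ has a bounded second derivative on $U(x)$;

(ii) $f(\cdot|\cdot)$ has continuous second partial derivatives on $U(x)\times U(y)$, and $f(y|x)>0$.

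**(A3)** The vectors $(X_1,X_{j+1})$, $(X_1,X_{j+1},Y_1)$, $(X_1,X_{j+1},Y_{j+1})$ and $(X_1,X_{j+1},Y_1,Y_{j+1})$ have densities. These are bounded, uniformly in $j\ge1$, when the $X$ arguments lie in $U(x)$ and the $Y$ arguments in $U(y)$.

**(A4)** $\alpha(j)=O(j^{-\lambda})$ for some $\lambda>3$. There are positive integers $l_n=o((nhb)^{1/2})$ with $(n/(hb))^{1/2}\alpha(l_n)\to0$.

**Remark 3.1** These are the hypotheses of Wang and Xiong (2017), except that $K$ need not be bounded. For independent data, (A3) and (A4) hold automatically under (A2).

Let $\Delta_{ij}=\int u^iK^j(u)\,du$ and $\nabla_{ij}=\int t^i\Lambda^j(t)\,dt$. Write $f^{(i,j)}=\partial_x^i\partial_y^jf$, and put
$$B_n=\tfrac12h^2\Delta_{21}f^{(2,0)}(y|x)+\tfrac12b^2\nabla_{21}f^{(0,2)}(y|x),\qquad \sigma^2=\frac{f(y|x)\Delta_{02}\nabla_{02}}{g(x)}.$$
For bounded $K$, the conclusion of Wang and Xiong (2017) is
$$(nhb)^{1/2}\big\{\widehat f_{RNW}(y|x)-f(y|x)-B_n+o_p(h^2+b^2)\big\}\xrightarrow{D}N(0,\sigma^2).\tag{3.1}$$

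Define the tail function $H(t)=\mathrm{Leb}\{u:|u|K(u)>t\}$. Our bandwidth condition is
$$nh\,H(\varepsilon/h)\to0\quad\text{for every }\varepsilon>0.\tag{3.2}$$
Its necessity is proved in the range
$$\liminf_{n\to\infty}nh^3b>0,\qquad nhb\,(h^4+b^4)=O(1).\tag{3.3}$$

**Remark 3.2** The first part of (3.3) says that an error of order $h$ is not negligible against the standard deviation. The second makes the unspecified $o_p$ term in (3.1) negligible. For $h=b=n^{-\theta}$ the range is $1/6\le\theta\le1/4$, which includes the usual optimal exponent $1/6$.

**Theorem 3.1** *Assume* (A1).

(1) *If* (3.2) *holds, then* (3.1) *holds for every process satisfying* (A2)-(A4).

(2) *If* (3.3) *holds and* (3.2) *fails, then* (3.1) *fails for some i.i.d. sequence satisfying* (A2)-(A4). *If also $nh^3b\to\infty$, then for this sequence $(nhb)^{1/2}\{\widehat f_{RNW}(y|x)-f(y|x)\}$ is not bounded in probability.*

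Call $(K,h_n,b_n)$ *admissible* if (3.1) holds for every process satisfying (A2)-(A4).

**Corollary 3.1** *Consider kernels satisfying* (A1).

(1) *$(K,h_n,b_n)$ is admissible for all bandwidth sequences if and only if $uK(u)$ is essentially bounded.*

(2) *Let $r>2$ and assume* (3.3). *Then $(K,h_n,b_n)$ is admissible for all $K$ with $\int|uK(u)|^r\,du<\infty$ if and only if $nh^{1+r}=O(1)$.*

(3) *If $h\asymp b\asymp n^{-1/6}$, then $(K,h_n,b_n)$ is admissible if and only if $t^5H(t)\to0$ as $t\to\infty$.*

The next theorem describes the transition for the symmetric beta kernels
$$K(u)=c_r(1-u^2)^{-1/r}I(|u|<1),\qquad r>2,\tag{3.4}$$
where $c_r$ is the normalizing constant.

**Theorem 3.2** *Let the data be i.i.d., and assume* (A1), (A2), (3.4) *and $g'(x)\neq0$. If $nh^{1+r}\to\tau\in[0,\infty]$, then*
$$\widehat f_{RNW}(y|x)-f(y|x)=-hf(y|x)\,\Xi_n+\tfrac12b^2\nabla_{21}f^{(0,2)}(y|x)+\frac{\zeta_n}{(nhb)^{1/2}}+O_p(h^2)+o_p(b^2),\tag{3.5}$$
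*where $\zeta_n\xrightarrow{D}N(0,\sigma^2)$, $\Xi_n\ge0$ and*
$$\Xi_n\xrightarrow{D}\Xi=\Big\{\Delta_{21}\frac{|g'(x)|}{g(x)}-\frac{\Delta_{22}}{c_r}\Big(\frac{2\mathcal E}{\tau g(x)}\Big)^{1/r}\Big\}_+ .$$
*Here $\mathcal E$ is standard exponential. If $\tau=0$ then $\Xi=0$, and if $\tau=\infty$ the second term in braces is zero.*

For example, take $r=5$ and $h=b=n^{-1/6}$. Then $n^{1/6}\{\widehat f_{RNW}(y|x)-f(y|x)\}$ has a nondegenerate limit with an atom at zero. For $r<5$, changing the bandwidths cannot in general restore the rate $n^{-1/3}$.

**Corollary 3.2** *For the data and kernels of Theorem* 3.2, *let $2<r<5$ and $f^{(0,2)}(y|x)<0$. Put*
$$\kappa=\max\Big\{\frac27,\ \frac{2r}{5(1+r)}\Big\}<\frac13 .$$
*There are no bandwidth sequences for which $\widehat f_{RNW}(y|x)-f(y|x)=o_p(n^{-\kappa})$. There are sequences for which this error is $O_p(n^{-\kappa}(\log n)^{2/5})$.*

A singularity at the origin can do more harm. In the next theorem $X_i\in\mathbb R^d$. The definitions of Section 2.2 are unchanged, except that $v_i$ and $\eta$ are vectors.

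**Theorem 3.3** *Let $K(u)=c|u|^{-a}I(u\in S)$ be a density with $9/5<a<2$, where either*

(i) *$d=1$ and $S=\{u:2^{-k}\le|u|\le2^{-k}+2^{-4k}\text{ for some }k\ge1\}$, or*

(ii) *$d=4$ and $S$ is the unit ball.*

*Let $\Lambda$ be as in* (A1), *and let the data be i.i.d. Suppose that $g$ is continuously differentiable near $x$, with $g(x)>0$ and nonzero gradient at $x$, and that $f(\cdot|\cdot)$ is bounded near $(x,y)$. If $h\asymp b\asymp n^{-1/(d+5)}$, then $\widehat f_{RNW}(y|x)\to0$ in probability.*

**Remark 3.3** Both kernels are square integrable, and the second belongs to the family of Belkin, Rakhlin and Tsybakov (2019). For twice continuously differentiable $g$ and $f$, the usual bias and variance calculation shows that $\widehat f_{NW}$, with the same kernels and bandwidths, has error $O_p(n^{-2/(d+5)})$. The inconsistency is caused by the re-weighting.

Finally we consider left truncation. Let $X,Y,T$ be independent. Suppose that $X$ has density $g$, that $T$ is uniform on $(0,1)$, and that $Y$ has density $f(t)=(r-1)t^{r-2}$ on $(0,1)$, where $r>2$. The sample consists of $n$ independent draws from the law of $(X,Y)$ given $Y\ge T$. To correct for the known selection probability $Y_i$, replace $K_i$ by $K_i/Y_i$ throughout Section 2.2, including in $v_i$.

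**Theorem 3.4** *In this model assume* (A1) *with $K$ bounded,* (A2)(i), *$g'(x)\ne0$ and $0<y<1$. Suppose that $nh^3b\to\infty$, $b^2=o(h)$ and $nh^{1+r}\to\infty$. Then*
$$\widehat f_{NW}(y|x)-f(y)=O_p\big(h^2+b^2+(nhb)^{-1/2}\big)=o_p(h),$$
*whereas*
$$\widehat f_{RNW}(y|x)-f(y)\le-h\Big\{f(y)\Delta_{21}\frac{|g'(x)|}{g(x)}+o_p(1)\Big\}.$$

Thus with Epanechnikov kernels, $f(t)=2t$ and $h=b=n^{-1/6}$, re-weighting increases the error from order $n^{-1/3}$ to order at least $n^{-1/6}$.

## 4 Proof

Write $N=nh$ and $\rho_n=h+N^{-1/2}$. Let $m_n(s)=E(Z_1|X_1=s)$ and $e_i=Z_i-m_n(X_i)$. The norm $\|\cdot\|$ is the Lebesgue $L^2$ norm. Functions denoted by $\psi$ vanish outside $[-1,1]$.

Since $uK(u)\in L^2$, we have $H(t)=o(t^{-2})$. By Taylor's formula and (A2), uniformly in $|u|\le1$,
$$m_n(x+hu)-f(y|x)=huf^{(1,0)}(y|x)+\tfrac12h^2u^2f^{(2,0)}(y|x)+\tfrac12b^2\nabla_{21}f^{(0,2)}(y|x)+o(h^2+b^2).\tag{4.1}$$

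We begin with three lemmas.

**Lemma 4.1** *Under* (A1)-(A4), *for large $n$ and all $\psi\in L^2$,*
$$\mathrm{Var}\Big(\sum\psi(u_i)\Big)\le CN\|\psi\|^2,\qquad E\Big(\sum\psi(u_i)e_i\Big)^2\le C\frac Nb\|\psi\|^2 .$$

**Proof** Let $\varphi\ge0$ be supported in $U(x)$, or in $U(x)\times U(y)$. Let $\varphi_i$ be $\varphi(X_i)$ or $\varphi(X_i,Y_i)$ accordingly, and put $\ell(s)=\mathrm{Leb}\{\varphi>s\}$. As in Rio (1993), we integrate covariances of indicators. By (A2) and (A3),
$$|\mathrm{Cov}(\varphi_1,\varphi_{j+1})|\le\int_0^\infty\!\!\int_0^\infty\min\{\alpha(j),C\ell(s)\ell(t)\}\,ds\,dt .$$
For $z\ge0$ we have $\sum_j\min\{\alpha(j),z\}\le Cz^{1-1/\lambda}$. Also $\ell(s)\le\min\{C,\|\varphi\|^2/s^2\}$ and $2-2/\lambda>1$. Hence
$$\sum_{j\ge1}|\mathrm{Cov}(\varphi_1,\varphi_{j+1})|\le C\Big(\int_0^\infty\ell(s)^{1-1/\lambda}ds\Big)^2\le C\|\varphi\|^2 .$$
Therefore $\mathrm{Var}(\sum\varphi_i)\le Cn\|\varphi\|^2$. Taking positive and negative parts extends this to signed $\varphi$.

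Apply the bound to $\psi(u_i)$, $\psi(u_i)Z_i$ and $\psi(u_i)m_n(X_i)$, and note that $E[\psi(u_i)e_i]=0$. ∎

**Lemma 4.2** *Under* (A1)-(A4):

(1) *$N^{-1}\sum\psi(u_i)\to g(x)\int\psi$ in probability for each $\psi\in L^1$;*

(2) *$N^{-1}\sum v_i=hg'(x)\Delta_{21}+O(h^2)+O_p(N^{-1/2})$;*

(3) *$\eta=O_p(\rho_n)$ and $\max|v_i|=o_p(N^{1/2})$;*

(4) *$(b/N)^{1/2}\sum K_ie_i\xrightarrow{D}N(0,g^2(x)\sigma^2)$.*

**Proof** For bounded $\psi$, part (1) follows from Lemma 4.1. It extends to $L^1$ because $E|N^{-1}\sum\psi(u_i)|\le C\int|\psi|$. In particular, the $v_i$ take both signs with probability tending to one. Part (2) follows from Lemma 4.1, the symmetry of $K$ and (A2)(i).

For (3) we use a truncated form of the argument in Wang and Xiong (2017). Fix $t$ with $\int u^2K^2I(|u|K\le t)\,du>0$. By (2.3),
$$\frac{|\eta|}{1+t|\eta|}\sum v_i^2I(|v_i|\le t)\le\Big|\sum v_i\Big|.$$
Parts (1) and (2) now give $\eta=O_p(\rho_n)$. Moreover, $P(\max|v_i|>\varepsilon N^{1/2})\le CNH(\varepsilon N^{1/2})\to0$.

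For (4), Lemma 5.1 applies to a constant multiple of $\min(K,t)$. By Lemma 4.1, replacing $K$ by $\min(K,t)$ changes the normalized sum by at most $C\|(K-t)_+\|$ in $L^2(P)$. Let $n\to\infty$ and then $t\to\infty$. ∎

**Lemma 4.3** *Let $\Lambda$ be as in* (A1), *let $b\le1/4$, and let the $Y_i$ be independent and uniform on $[y-\frac12,y+\frac12]$. There is $c_0>0$, depending only on $\Lambda$, such that for all numbers $w_1,\dots,w_k\ge0$ with sum $W$,*
$$P\Big(\Big|\sum_{i=1}^kw_i(Z_i-1)\Big|\ge c_0W\min\{1,(kb)^{-1/2}\}\Big)\ge c_0 .$$

**Proof** We have $EZ_i=1$, $P(Z_i\ne0)\le2b$ and $|Z_i-1|\le\|\Lambda\|_\infty/b$. Since $\nabla_{02}\ge1/2$, also $\mathrm{Var}(Z_i)\ge1/(4b)$.

Assume $W>0$, and arrange the weights in decreasing order. Let $m=\lfloor1/(4b)\rfloor\ge1/(8b)$, and put
$$W_1=\sum_{i\le\min(m,k)}w_i,\qquad R=\sum_{m<i\le k}w_i(Z_i-1),\qquad s^2=ER^2 .$$
With probability at least $1/2$, and independently of $R$, all $Z_i$ with $i\le\min(m,k)$ vanish. The sum in the lemma then equals $R-W_1$.

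For $i>m$ we have $w_i\le8bW_1$, so each summand of $R$ is bounded by $CW_1$. Thus $ER^4\le3s^4+CW_1^2s^2$, and
$$E(R-W_1)^2=s^2+W_1^2,\qquad E(R-W_1)^4\le C(s^2+W_1^2)^2 .$$
By Lemma 5.2, $(R-W_1)^2\ge(s^2+W_1^2)/2$ with probability at least $c$. The Cauchy-Schwarz inequality gives $s^2\ge(W-W_1)^2/(4kb)$. Hence $s^2+W_1^2\ge\frac18W^2\min\{1,(kb)^{-1}\}$. ∎

**Proof of Theorem 3.1** Steps 1 and 2 prove part (1), and Steps 3 to 5 prove part (2).

**Step 1** We show that the re-weighting does not affect the stochastic term. By (3.2), $P(\max|v_i|>\varepsilon/h)\le CNH(\varepsilon/h)\to0$. Together with Lemma 4.2(3), this gives $\rho_n\max|v_i|=o_p(1)$. So there is $\delta_n\to0$ such that, with probability tending to one,
$$\max|v_i|\le\delta_n^2/\rho_n,\qquad|\eta|\le\rho_n/\delta_n .\tag{4.2}$$
In particular, $\max|q_i-1|=o_p(1)$.

Let $\bar v_i=v_iI(|v_i|\le\delta_n^2/\rho_n)$. On the event (4.2), expanding $q_i$ in a geometric series yields
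$$\Big|\sum_i(q_i-1)K_ie_i\Big|\le\sum_{k\ge1}\Big(\frac{\rho_n}{\delta_n}\Big)^k\Big|\sum_i\bar v_i^kK_ie_i\Big| .$$
By Lemma 4.1, the right side has expectation at most $C(N/b)^{1/2}\sum_{k\ge1}\delta_n^k=o((N/b)^{1/2})$.

**Step 2** The sums $\sum q_iK_i$ and $\sum q_iK_iu_i^2$ have nonnegative terms. Hence Lemma 4.2(1) gives $N^{-1}\sum q_iK_i\to g(x)$ and $\sum w_iu_i^2\to\Delta_{21}$ in probability. By Step 1 and Lemma 4.2(4),
$$(Nb)^{1/2}\sum w_ie_i\xrightarrow{D}N(0,\sigma^2).$$
Since $\sum w_iu_i=0$, equation (4.1) gives $\sum w_im_n(X_i)=f(y|x)+B_n+o_p(h^2+b^2)$. This proves (3.1).

**Step 3** We construct the model for part (2). Since (3.2) fails, there are $\varepsilon,\delta>0$ with $NH(\varepsilon/h)\ge\delta$ along a subsequence, to which we now restrict.

Let the $X_i$ be i.i.d. with a smooth density satisfying
$$g(x)=1,\qquad g'(x)=\gamma\ge\frac{16\Delta_{22}}{\varepsilon\Delta_{21}} .$$
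The constant $\gamma$ will be fixed in Step 5. Let the $Y_i$ be as in Lemma 4.3 and independent of the $X_i$. Then $f(y|x)=1$ and $B_n=0$. By (3.3), statement (3.1) becomes
$$(Nb)^{1/2}\sum w_i(Z_i-1)\xrightarrow{D}N(0,\sigma^2),\qquad\sigma^2=\Delta_{02}\nabla_{02}.\tag{4.3}$$
This limit does not depend on $\gamma$.

Let $A=\{i:v_i<-\varepsilon/(2h)\}$. Since $E|A|\le CNH(\varepsilon/(2h))=o(Nh^2)$, there is $\varepsilon_n\to0$ with $P(|A|\le\varepsilon_nNh^2)\to1$.

Condition (3.3) implies $Nh^2\to\infty$. So by Lemma 4.2, with probability tending to one,
$$\begin{gathered}\sum v_i\ge\tfrac34Nh\gamma\Delta_{21},\qquad\sum v_i^2\le2N\Delta_{22},\qquad\sum K_i\le2N,\\ \sum K_iI(u_i<0)\ge N/4,\qquad\sum K_i^2\le2N\Delta_{02}.\end{gathered}\tag{4.4}$$
By the symmetry of $K$, $P(v_1<-\varepsilon/h)\ge\delta/(3n)$ for large $n$.

Let $\Omega_n$ be the event that (4.4) holds, $|A|\le\varepsilon_nNh^2$ and $\min v_i<-\varepsilon/h$. It depends only on the $X_i$. For large $n$,
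$$P(\Omega_n)\ge p:=\tfrac12(1-e^{-\delta/3}).$$

**Step 4** We bound the weights on $\Omega_n$. Equation (2.3) gives $\eta>0$, and positivity in (2.2) gives $\eta<h/\varepsilon$. Hence $q_i\le2$ for $i\notin A$. By (2.2) and (4.4),
$$\sum_{i\in A}q_iK_i\ge\sum_{i\in A}q_i|v_i|=\sum_{i\notin A}v_i-\eta\sum_{i\notin A}q_iv_i^2\ge\tfrac34Nh\gamma\Delta_{21}-\frac{4Nh\Delta_{22}}\varepsilon\ge\tfrac12Nh\gamma\Delta_{21}.$$
Also $\sum_{i\notin A}q_iK_i\le4N$. Since $q_i\ge1$ when $u_i<0$, we have $\sum q_iK_i\ge N/4$. For large $n$ it follows that
$$\sum_{i\in A}w_i\ge\tfrac19h\gamma\Delta_{21},\qquad\sum_{i\notin A}w_i^2\le\frac{128\Delta_{02}}N .\tag{4.5}$$

**Step 5** Condition on a design in $\Omega_n$. By (4.5) and Chebyshev's inequality, with probability at least $1/2$,
$$(Nb)^{1/2}\Big|\sum_{i\notin A}w_i(Z_i-1)\Big|\le16\sigma .$$
The sum over $A$ is conditionally independent of this sum, and Lemma 4.3 applies to it with $k\le\varepsilon_nNh^2$. Therefore, for large $n$,
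$$P\Big((Nb)^{1/2}\Big|\sum w_i(Z_i-1)\Big|\ge\frac{c_0\gamma\Delta_{21}}9\min\{(nh^3b)^{1/2},\varepsilon_n^{-1/2}\}-16\sigma\Big)\ge\frac{pc_0}2 .$$
The right side does not depend on $\gamma$. By (3.3), the minimum eventually exceeds a positive constant that does not depend on $\gamma$ either. For $\gamma$ large enough this contradicts (4.3). If $nh^3b\to\infty$, the minimum tends to infinity, so the sequence is not bounded in probability. ∎

**Remark 4.1** The failure comes from the objective $\sum\log p_i$, and a change of objective removes it. Use a kernel-weighted likelihood, as in Kitamura, Tripathi and Ahn (2004). That is, maximize $\sum K_i\log w_i$ over probability weights on $\{i:K_i>0\}$ with $\sum w_iu_i=0$. Then
$$w_i\propto\frac{K_i}{1+\eta u_i},\qquad \sum v_i=\eta\sum\frac{K_iu_i^2}{1+\eta u_i}.$$
Since $|u_i|\le1$ on this set, $\eta=O_p(\rho_n)$. Steps 1 and 2 apply with $u_i$ in place of $\bar v_i$. So this nonnegative estimator satisfies (3.1) under (A1)-(A4) alone.

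**Proof of Corollary 3.1** (1) If $uK(u)$ is essentially bounded, then $H(t)=0$ for large $t$, and (3.2) holds.

Otherwise $H(t)>0$ for all $t$. Let $h\to0$ so slowly that eventually $nhH(1/h)\ge1$ and $nh^6\ge1$. Put $b=(nh^5)^{-1}$. Then $b\le h$ and $nhb=h^{-4}$, so (3.3) holds while (3.2) fails.

(2) If $uK(u)\in L^r$, then $H(t)=o(t^{-r})$, so (1.2) implies (3.2).

If (1.2) fails, choose a subsequence with values $N_k$ and $h_k<1$ such that $\sum_k(N_kh_k^r)^{-1}\le1/16$. Take disjoint intervals $J_k\subset[1/2,1]$ of lengths $1/N_k$, and let
$$K(u)=cI(|u|\le1)+\sum_k\frac4{h_k}I(|u|\in J_k).$$
The series has integral at most $1/2$, so some $c>0$ makes $K$ a density. Then $K\in L^r$, but $N_kH(1/h_k)\ge2$. Theorem 3.1(2) applies.

(3) Here (3.3) holds and $N\asymp h^{-5}$. Every large $t$ satisfies $1/h_n\le t\le C/h_n$ for some $n$. Since $H$ is nonincreasing, (3.2) is equivalent to $t^5H(t)\to0$. ∎

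**Proof of Theorem 3.2** For the kernel (3.4), $H(t)\sim(c_r/t)^r$. If $\tau=0$, Theorem 3.1(1) gives (3.5) with $\Xi_n=0$.

Now let $\tau>0$, so that $Nh^2\to\infty$. By reflection we may assume $\gamma=g'(x)/g(x)>0$. Lemma 4.2 and (2.3) show that $\eta=O_p(h)$ and $P(\eta>0)\to1$.

**Step 1** We isolate one observation. Let $u_*<u_{**}$ be the two smallest $u_i$ in $(-1,1)$, and use the same subscripts for related quantities. The Poisson limit of binomial counts gives
$$Ng(x)\,(1+u_*,\,1+u_{**})\xrightarrow{D}(\mathcal E,\,\mathcal E+\mathcal E'),$$
where $\mathcal E$ and $\mathcal E'$ are independent standard exponentials.

The function $uK(u)$ is increasing on $(-1,1)$. With $M=-v_*$ we obtain
$$\frac1{hM}\xrightarrow{D}\frac1{c_r}\Big(\frac{2\mathcal E}{\tau g(x)}\Big)^{1/r},\qquad\frac{v_{**}}{v_*}\xrightarrow{D}\Big(\frac{\mathcal E}{\mathcal E+\mathcal E'}\Big)^{1/r}<1.\tag{4.6}$$
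Since $0<\eta<1/M$, it follows that $\max_{i\ne*}q_i\le(1-v_{**}/v_*)^{-1}=O_p(1)$.

Put $\tilde q_i=q_iI(i\ne*)$. For each $s>0$, $\tilde q_i\to1$ in probability, uniformly over $|u_i|\le1-s$. Splitting the sum at $|u_i|=1-s$ and letting $s\to0$, we get from Lemma 4.2(1) that
$$N^{-1}\sum|\psi(u_i)|\,|\tilde q_i-1|^k=o_p(1),\qquad\psi\in L^1,\quad k=1,2.\tag{4.7}$$

**Step 2** We find the weight of this observation. Lemma 4.2(3) gives $M=o_p(Nh)$. By (2.2), (4.7) and Lemma 4.2,
$$Mq_*=\sum_{i\ne*}v_i-\eta\sum\tilde q_iv_i^2=Ng(x)\{h\gamma\Delta_{21}-\eta\Delta_{22}+o_p(h)\}.$$
Define the positive quantities
$$P_n=\frac{Mq_*}{Ng(x)h},\qquad Q_n=\Delta_{22}\frac{1-\eta M}{hM}.$$
Since $q_*(1-\eta M)=1$, they satisfy
$$P_n-Q_n=\gamma\Delta_{21}-\frac{\Delta_{22}}{hM}+o_p(1),\qquad P_nQ_n=\frac{\Delta_{22}}{Ng(x)h^2}\to0 .$$
Now $P_n=(P_n-Q_n)_++\min(P_n,Q_n)$, so (4.6) gives $P_n\xrightarrow{D}\Xi$.

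Next, $q_*K_*=Mq_*/|u_*|$, where $|u_*|\to1$ in probability. Also $\sum\tilde q_iK_i=Ng(x)\{1+o_p(1)\}$. Hence $\Xi_n:=w_*/h=P_n+o_p(1)$.

**Step 3** Given the design, $Z_*\ne0$ has probability $O(b)$. So with probability tending to one,
$$\widehat f_{RNW}(y|x)-f(y|x)=-w_*f(y|x)+\sum_{i\ne*}w_i\{m_n(X_i)-f(y|x)\}+\sum_{i\ne*}w_ie_i .$$
We have $\sum_{i\ne*}w_iu_i=-w_*u_*=O_p(h)$. By (4.1), the middle term therefore equals $\frac12b^2\nabla_{21}f^{(0,2)}(y|x)+O_p(h^2)+o_p(b^2)$.

Given the design, $\sum(\tilde q_i-1)K_ie_i$ has mean zero. Its conditional variance is at most $Cb^{-1}\sum(\tilde q_i-1)^2K_i^2$, which is $o_p(N/b)$ by (4.7). Lemma 4.2(4) now gives
$$\zeta_n:=(Nb)^{1/2}\sum_{i\ne*}w_ie_i\xrightarrow{D}N(0,\sigma^2).$$
This proves (3.5). ∎

**Proof of Corollary 3.2** Pass to a subsequence on which $nh^{1+r}\to\tau\in[0,\infty]$. The event $\{\zeta_n<-1\}$ has positive limiting probability. On it, the three leading terms of (3.5) are nonpositive and cannot cancel.

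If $\tau<\infty$, then $h=O(n^{-1/(1+r)})$, and
$$\max\{b^2,(Nb)^{-1/2}\}\ge N^{-2/5}\ge cn^{-2r/(5(1+r))}\ge cn^{-\kappa}.$$
The remainder $O_p(h^2)$ is $o_p(N^{-2/5})$, because $r<5$.

If $\tau=\infty$, then $\Xi$ is a positive constant and $O_p(h^2)=o_p(h)$. Moreover,
$$\max\{h,b^2,(nhb)^{-1/2}\}\ge h^{2/7}(b^2)^{1/7}(nhb)^{-2/7}=n^{-2/7}\ge n^{-\kappa}.$$
This proves the lower bound.

For the upper bound we again use (3.5). If $r\le5/2$, take $h=n^{-2/7}$ and $b=n^{-1/7}$. If $r>5/2$, take $h=n^{-1/(1+r)}/\log n$ and $b=(nh)^{-1/5}$. ∎

**Proof of Theorem 3.3** In this proof $N=nh^d\asymp h^{-5}$. In both cases, every fixed nonempty open cone $\Gamma$ with vertex $0$ satisfies
$$\mathrm{Leb}\{u\in S\cap\Gamma:|u|\le s\}\asymp s^4,\qquad0<s\le1.\tag{4.8}$$
In particular $K\in L^2$, since $a<2$.

**Step 1** We bound the multiplier. Choose finitely many cones such that, for every unit vector $e$, one of them lies in $\{u:e^\top u\le-|u|/2\}$. By (4.8), each cone contains a point $u_i\in S$ with $|u_i|=O_p(N^{-1/4})$. So with probability tending to one, $0$ is interior to the convex hull of the $v_i$, and the vector form of (2.2) holds.

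Take $e$ in the direction of $\eta$. For the corresponding point, $1+\eta^\top v_i>0$ gives
$$|\eta|\le2/|v_i|=O_p(h^{5(a-1)/4})=o_p(h),$$
because $a>9/5$.

**Step 2** We bound the denominator from below. Let $A=\{i:u_i\in S,\ |u_i|\le h^{9/8}\}$. Then $\max_{i\notin A}|\eta^\top v_i|=O_p(h^{(a-1)/8})$. So $q_i\le2$ outside $A$ with probability tending to one.

Write $Dg(x)$ for the gradient of $g$, and put $\beta=(\int uu^\top K(u)\,du)Dg(x)\ne0$. By symmetry, $\sum_{i\notin A}v_i$ has mean $Nh\{\beta+o(1)\}$. Its fluctuation is $O_p(N^{1/2})=o_p(Nh)$. Also $|\eta|\sum|v_i|^2=o_p(Nh)$. Hence
$$-\sum_{i\in A}q_iv_i=\sum_{i\notin A}q_iv_i=Nh\{\beta+o_p(1)\}.$$
On $A$ we have $K_i\ge h^{-9/8}|v_i|$. Thus $\sum q_iK_i\ge cNh^{-1/8}$ with probability tending to one.

**Step 3** We bound the numerator. By (4.8), the expected number of $i\in A$ with $Z_i\ne0$ is $O(Nh^{9/2}b)=O(h^{1/2})$. So with probability tending to one,
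$$\sum q_iK_iZ_i\le2\sum K_iZ_i=O_p(N).$$
Therefore $\widehat f_{RNW}(y|x)=O_p(h^{1/8})$. ∎

**Proof of Theorem 3.4** In the observed sample, $X_i$ has density $g$. The variable $Y_i$ is independent of $X_i$ and has density $rt^{r-1}$ on $(0,1)$. Write $K_i^\circ=K_i/Y_i$, so that $v_i=u_iK_i^\circ$. Put $\mu=EY_i^{-1}=r/(r-1)$.

Since $EY_i^{-2}<\infty$ and $Nh^2\to\infty$, computing moments gives
$$\begin{aligned}\sum K_i^\circ&=N\mu g(x)\{1+O_p(h^2+N^{-1/2})\},\\ \sum K_i^\circ Z_i&=N\mu g(x)f(y)\{1+O_p(h^2+b^2+(Nb)^{-1/2})\},\\ \sum v_i&=N\mu hg'(x)\Delta_{21}\{1+o_p(1)\},\qquad\sum(K_i^\circ)^2=O_p(N).\end{aligned}$$
The first two relations prove the claim for $\widehat f_{NW}$.

For large $t$, both $P(v_i>t)$ and $P(v_i<-t)$ are at least $cht^{-r}$. Positivity in (2.2) therefore gives $\eta=O_p(N^{-1/r})=o_p(h)$. The $v_i$ with $Z_i\ne0$ are uniformly bounded, because $y>0$. As all terms are nonnegative,
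$$\sum q_iK_i^\circ Z_i=\{1+o_p(h)\}\sum K_i^\circ Z_i .\tag{4.9}$$

For the denominator, note that $K_i^\circ\ge|v_i|$, and that $q_i\le1$ when $\eta v_i>0$. By (2.3),
$$\sum(q_i-1)K_i^\circ\ge|\eta|\sum_{\eta v_i<0}q_iv_i^2-|\eta|\sum(K_i^\circ)^2\ge\Big|\sum v_i\Big|-2|\eta|\sum(K_i^\circ)^2 .$$
Hence
$$\sum q_iK_i^\circ\ge\Big\{1+h\Delta_{21}\frac{|g'(x)|}{g(x)}+o_p(h)\Big\}\sum K_i^\circ .$$
Together with (4.9) and $\widehat f_{NW}(y|x)=f(y)+o_p(h)$, this completes the proof. ∎

## 5 Appendix

**Lemma 5.1** (Wang and Xiong (2017), equation (4.28)) *If* (A1)-(A4) *hold and $K$ is bounded, then*
$$\Big(\frac b{nh}\Big)^{1/2}\sum_{i=1}^nK(u_i)\{Z_i-m_n(X_i)\}\xrightarrow{D}N\big(0,\,g(x)f(y|x)\Delta_{02}\nabla_{02}\big).$$

**Lemma 5.2** (Paley-Zygmund inequality) *If $V\ge0$ and $0<EV^2<\infty$, then $P(V\ge EV/2)\ge(EV)^2/(4EV^2)$.*
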